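\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{Nonogram: Dense Puzzles without Inference and the Threshold for Unique Solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nonogram: Inference on Dense Boards}
\institute{}
\maketitle

\begin{abstract}
A cell of a Nonogram is inferable if it has the same value in every solution. Foote and Krizanc observed experimentally that almost all filled cells of a random puzzle become inferable once the filled cell density $\rho$ passes about $0.4$. We determine how far this can be strengthened on dense $N\times N$ boards by (1) constructing, for all large $N$, a puzzle with only $O(N^{3/2})$ empty cells and no inferable cell, which is the optimal order, and (2) locating the threshold at which every cell of a random puzzle becomes inferable, so that the solution is unique. Write $q=1-\rho$. If $\rho$ is bounded away from zero and $qN^{1/4}\to\lambda\in[0,\infty]$, the probability of a unique solution tends to $e^{-\lambda^8/2}$. For finite $\lambda$, the binary logarithm of the number of solutions is asymptotically Poisson. For fixed $q$ and large $N$, the expected number of filled cells that cannot be inferred is $(q^8+O(q^9))N^2$. The proof shows that, to leading order as $q\to0$, all ambiguity comes from sliding four runs around a rectangle.

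\keywords{Nonogram \and Combinatorial Puzzles \and Phase Transition \and Unique Solvability}
\end{abstract}

\section{Introduction}

In a Nonogram, each line (row or column) of a grid comes with a \emph{description}, which lists in order the lengths of its runs of filled cells. A \emph{solution} is a filling that agrees with all descriptions, and a puzzle is \emph{consistent} if it has one. Even a nearly full picture need not be determined by its descriptions, as Figure~\ref{fig:rect} shows.

\begin{figure}
\[
\begin{array}{cccccc}
\cdot&0&\cdot&\cdot&0&\cdot\\
0&\mathbf0&1&1&\mathbf1&0\\
\cdot&1&\cdot&\cdot&1&\cdot\\
0&\mathbf1&1&1&\mathbf0&0\\
\cdot&0&\cdot&\cdot&0&\cdot
\end{array}
\qquad\longleftrightarrow\qquad
\begin{array}{cccccc}
\cdot&0&\cdot&\cdot&0&\cdot\\
0&\mathbf1&1&1&\mathbf0&0\\
\cdot&1&\cdot&\cdot&1&\cdot\\
0&\mathbf0&1&1&\mathbf1&0\\
\cdot&0&\cdot&\cdot&0&\cdot
\end{array}
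\]
\caption{A rectangle, with 1 for filled, 0 for empty and dots for arbitrary cells. Flipping the four corners changes no description.}
\label{fig:rect}
\end{figure}

Ambiguity in Nonogram has been studied from several sides. Deciding whether a second solution exists is NP-complete \cite{UN}. Moves that turn one solution into another are called switching components in discrete tomography, where they go back to Ryser \cite{Ryser}. Batenburg and Kosters \cite{BK} and Henstra \cite{Henstra} examine them for Nonogram. Mullen \cite{Mullen} and Berend and Zucker \cite{BZ} estimate how often the description of a single line forces one of its cells.

Foote and Krizanc \cite{FK} focus on inference, that is, on cells whose value is forced by the whole puzzle. They fill each cell independently with probability $\rho$ and read off the descriptions. On boards of side up to 25, they find that the proportion of inferable filled cells rises to almost one between $\rho=0.39$ and $\rho=0.42$. They conclude that density largely governs inference. This leaves two questions about the dense side of their transition. Does high density guarantee an inferable cell in every puzzle? And how far is ``almost one'' from one? The second question matters to puzzle makers because, as noted in \cite{FK}, all cells are inferable exactly when the solution is unique.

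We answer both questions. Density guarantees an inference only when the proportion $q=1-\rho$ of empty cells is $O(N^{-1/2})$. In random puzzles, the proportion of filled cells that cannot be inferred is $q^8$ to leading order for small $q$ and large $N$. Uniqueness has its own phase transition, at $q=N^{-1/4}$. The familiar $2\times2$ switching component already rules out uniqueness at any fixed density, but it gives the wrong threshold, since it disappears at $q=N^{-1/5}$. The last obstructions are rectangles with sides of order $1/q$. The main work is to show that all other alternative solutions together, including those that move runs across the whole board, are less likely. We know of no earlier determination of this threshold.

In Section~\ref{sec:worst}, dense puzzles with no inferable cell are constructed and shown to be optimal up to a constant factor in the number of empty cells. In Section~\ref{sec:random}, the threshold, the limit law and the number of non-inferable cells are derived.

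\section{Dense Puzzles Need Not Allow Inference}
\label{sec:worst}

Throughout, the board is $N\times N$ and no cell is assigned in advance. A cell of a consistent puzzle is \emph{inferable} if all solutions give it the same value. We call empty cells \emph{holes}. All solutions of a puzzle have the same number of holes.

\begin{theorem}\label{th:worst}
Every consistent puzzle with fewer than $N(2\sqrt N-3)$ holes has an inferable cell. For all sufficiently large $N$, there is a consistent puzzle with $O(N^{3/2})$ holes and no inferable cell.
\end{theorem}

\begin{proof}
The first claim follows from the standard overlap rule. Some row has $e<2\sqrt N-3$ holes. Suppose it has $t$ runs, the longest of length $\ell$, so that $t\ell\ge N-e$. No run can lie more than $e-t+1$ cells from its leftmost placement. If $\ell\le e-t+1$, then $e+1\ge t+\ell\ge2\sqrt{N-e}$, which implies $(e+3)^2\ge4N$, a contradiction. So $\ell>e-t+1$, and the longest run covers some cell in all its placements.

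For the second claim we use chess kings. An arrangement of kings is \emph{peaceful} if no two are at distance at most one in the maximum norm. Let $B=110$, let $s>0$ be even, and put $K=B+2s$. Define an arrangement $A$ on a $K\times K$ chessboard as follows.
\begin{enumerate}
\item The \emph{spare} kings stand at $(t,\,2t \bmod (B+1))$ for $1\le t\le B$. There is one in each of the first $B$ rows and one in each of the first $B$ columns.
\item For $1\le i,j\le2s$, a king stands at $(B+i,B+j)$ when both of the following hold: $i$ is odd if and only if $j\le s$, and $j$ is even if and only if $i\le s$.
\end{enumerate}
The second group has $s^2$ kings and meets each of the last $2s$ rows and columns. It is peaceful: two kings in the same or neighboring quadrants differ by a nonzero even number in some coordinate, and two in opposite quadrants differ by at least three in some coordinate. Spare kings in consecutive rows are at least two columns apart, and $(B+1,B+1)$ is vacant. Thus $A$ is peaceful and meets every row and column.

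Fix a position $z$, and call the positions within distance one of $z$ its \emph{window}. We claim that there are two peaceful arrangements with the row and column counts of $A$, one with a king at $z$ and one with no king in the window.

Remove the at most four kings in the window. Remove at most two more, so that the row and the column of $z$ have each lost a king. For the first arrangement, now put a king at $z$. No line has a surplus, and the deficits can be listed as at most six pairs $(i,j)$ of a row and a column. For each pair in turn, take a remaining spare king $(r,c)$ with $r,c<B$ and replace it by kings at $(i,c)$ and $(r,j)$. This repairs the deficit and preserves all other counts.

It remains to choose $(r,c)$ safely. Only three kings of $A$ and at most eleven added kings can lie in rows $i-1,i,i+1$ and columns $1,\dots,B$. Each excludes at most three values of $c$. Keeping $(i,c)$ out of the window excludes three more. So does requiring $|c-j|\ge2$, which separates the two new kings. This makes 48 values of $c$, and similarly at most 45 values of $r$ are excluded. At most eleven spare kings have been removed, and two lie in row or column $B$. As $48+45+11+2<B$, a choice exists. This proves the claim.

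Now let $w=\lfloor\sqrt N\rfloor$ and $L=2w-1$. Take the largest $K$ of the above form with $(K-1)w\le N-L$. Then $N-L-(K-1)w<4w$. So for large $N$ there are integers $1=x_1<\dots<x_K=N-L+1$ whose consecutive differences lie in $[w,L]$. The intervals $I_a=[x_a,x_a+L-1]$ cover $[1,N]$. If $|a-b|\ge2$, then $I_a$ and $I_b$ are separated by at least one integer.

Turn a peaceful arrangement into a filling by filling the square $I_a\times I_b$ for each king $(a,b)$. The squares do not touch. Hence each line has a description $(L,\dots,L)$ whose number of entries depends only on the row and column counts of the kings. All the arrangements above therefore solve one puzzle. Any cell lies in the square of some position $z$, and only positions in the window of $z$ have squares containing it. By the claim, the cell is filled in one solution and empty in another. Finally, $s=N/(2w)-O(1)$, so at least $(sL)^2=N^2-O(N^{3/2})$ cells are filled. \qed
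\end{proof}

\section{Phase Transition for Complete Inference}
\label{sec:random}

We use the model of \cite{FK}. Each cell of a filling $X$ is independently filled with probability $\rho$ and is a hole with probability $q=1-\rho$, where $0<q<1$. The puzzle consists of the descriptions of $X$. Let $S$ be its number of solutions, and let $U$ be the number of filled cells of $X$ that are not inferable. Put
\[
\Delta=N^2q^9+q^3 .
\]

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(a)] If $q\ge N^{-5/6}$, then
\[
\E U=N^2q^8+O(\Delta),\qquad \E\log_2S=\tfrac12N^2q^8+O(\Delta),
\]
and $\log_2S$ is within total variation distance $O(\Delta)$ of the Poisson distribution with mean $\frac12N^2q^8$. The implied constants are absolute.
\item[(b)] If $\rho=\rho(N)$ is bounded away from zero and $qN^{1/4}\to\lambda\in[0,\infty]$, then $\Pr(S=1)\to e^{-\lambda^8/2}$.
\end{enumerate}
\end{theorem}

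In particular, $\E U=(q^8+O(q^9))N^2$ whenever $N\ge q^{-3}$. For finite $\lambda$, the proof also shows that $\log_2S$ converges to a Poisson variable of mean $\lambda^8/2$.

We first split alternative solutions into connected pieces, called switches. We then count rectangles, other small switches, and large switches, in that order. Two pieces of preparation are needed. Markov's inequality, applied to $2^{-\text{(number of holes)}}$, gives
\begin{equation}\label{eq:few}
\Pr(\text{$n$ distinct cells contain at most $m$ holes})\le2^me^{-qn/2}.
\end{equation}
This also holds when the cells are chosen one at a time, depending on the values already seen. Next, let $G$ be the event that $X$ has no run longer than $N^{0.9}$. For $q\ge N^{-5/6}$,
\begin{equation}\label{eq:G}
N^2\Pr(G\text{ fails})\le2N^4e^{-N^{1/15}}=O(q^3).
\end{equation}

\subsubsection{Switches.}
Extend each line by a permanent hole at positions $0$ and $N+1$. These extra cells form the \emph{frame}. Let $Y\ne X$ be a solution, and call a cell \emph{changed} if $X$ and $Y$ differ there. Unless stated otherwise, ``hole'' and ``filled'' refer to $X$.

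A position in a line is an \emph{anchor} if it is a hole in both $X$ and $Y$ and is preceded by equally many filled cells in both. Positions $0$ and $N+1$ are anchors. Between consecutive anchors, $X$ and $Y$ have the same sequence of run lengths. A \emph{segment} is an interval from one anchor to the next, inclusive, that contains a changed cell. Its two ends are its \emph{guards}. On a segment, the two fillings read
\begin{equation}\label{eq:seg}
X:\ 0^{a_0}1^{l_1}0^{a_1}\cdots1^{l_t}0^{a_t},\qquad
Y:\ 0^{b_0}1^{l_1}0^{b_1}\cdots1^{l_t}0^{b_t},
\end{equation}
with all $a_r,b_r\ge1$ and $\sum a_r=\sum b_r$. The $r$th block of zeros is \emph{gap} $r$. A \emph{domino} is a pair of adjacent holes in a segment, frame cells included. Segments have the following properties.
\begin{enumerate}
\item[(P1)] Each changed cell lies in exactly one row segment and one column segment.
\item[(P2)] Each segment has as many changed holes as changed filled cells.
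\item[(P3)] The cell of a segment next to either guard is changed.
\item[(P4)] Each segment contains $\sum(a_r-1)=\sum(b_r-1)\ge1$ dominoes.
\end{enumerate}
The first two are immediate. For (P3), a hole of both fillings next to a guard would be an anchor. A cell filled in both would start a run occupying the same cells in both, and that run would be followed by an anchor. In either case the segment would have no changed cell. For (P4), if all $a_r$ equal one, then so do all $b_r$, and again nothing is changed.

Link two segments if they share a changed cell. We call $Y$ a \emph{switch} if its segments form a single connected class. For any solution $Y$, flipping only the changed cells of one class gives a solution, by (P1) and \eqref{eq:seg}. Its segments are exactly those of the class, so it is a switch. Consequently, a cell is non-inferable if and only if some switch changes it. Moreover, a solution is determined by the switches of its classes, so $\log_2S$ is at most the number of switches.

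The \emph{size} of a switch is the sum of $\sum_r a_r$ over its segments. By (P1) and (P2), a switch of size $m$ changes at most $m$ cells.

\subsubsection{Rectangles.}
A \emph{rectangle} is specified by two rows and two columns, all numbered between $2$ and $N-1$, together with one of the two diagonals. Its \emph{support} consists of its perimeter and the eight cells that extend its four sides. It \emph{occurs} if these eight cells and the two corners on the chosen diagonal are holes, and the rest of the perimeter is filled. Flipping the corners then gives a switch (Figure~\ref{fig:rect}).

The following estimate will be used twice. For rows $i_1<\dots<i_h$ and columns $j_1<\dots<j_v$, write $H=i_h-i_1$ and $W=j_v-j_1$.

\begin{lemma}\label{lem:sum}
Fix $h,v,k$ and $M$. Suppose that each choice of $h$ rows and $v$ columns is assigned an event, possibly empty. Suppose each nonempty event requires $k$ specified cells of the board to be holes, and requires a specified set of at least $(H+W)/2-M$ cells to contain at most $M$ holes. Then for each $(i_1,j_1)$, the probabilities of these events sum to $O(q^{k-h-v+2})$.
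\end{lemma}

\begin{proof}
Delete the $k$ cells from the specified set and apply \eqref{eq:few}. Each event has probability $O(q^ke^{-q(H+W)/4})$. Now sum over the $h+v-2$ differences between consecutive rows and between consecutive columns. Each contributes a factor of at most $\sum_{n\ge1}e^{-qn/4}\le4/q$. \qed
\end{proof}

Let $R$ be the number of rectangles that occur, and put $\mu=\E R$. Let $T$ be the number of ordered pairs of distinct rectangles that both occur and have intersecting supports.

\begin{lemma}\label{lem:rect}
We have $\mu=2N^2q^8\rho^2/(1+\rho)^2+O(Nq^7)$ and $\E T=O(N^2q^9)$. The total variation distance from $R$ to the Poisson distribution of mean $\mu$ is $O(N^2q^9)$.
\end{lemma}

\begin{proof}
A rectangle whose rows are $\alpha$ apart and whose columns are $\beta$ apart occurs with probability $q^{10}\rho^{2\alpha+2\beta-2}$. Hence
\[
\mu=2q^{10}\rho^{-2}\Bigl(\sum_{\alpha\ge1}\max(N-2-\alpha,0)\,\rho^{2\alpha}\Bigr)^2 .
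\]
The inner sum is at most $N\rho^2/(q(1+\rho))$ and falls short of this by $O(\rho^2q^{-2})$. This gives the formula for $\mu$.

Consider a pair counted by $T$. Suppose its sides lie in $h$ rows and $v$ columns, with $h\ge v$ by symmetry. Then $h\ge3$, because two rectangles with the same corners and different diagonals cannot both occur. Each of the $h$ rows contains three prescribed holes. There are two more above the first row and two more below the last. Since the supports meet, the longer perimeter has at least $H+W-4$ cells, and only two of them are holes. There are boundedly many ways to form two rectangles on given rows and columns. Lemma~\ref{lem:sum} with $k=3h+4$ bounds the contribution by $O(N^2q^{2h-v+6})=O(N^2q^9)$.

We now use the Chen--Stein bound of Arratia, Goldstein and Gordon \cite{AGG}. Suppose each indicator $J_x$ in a finite family is independent of the collection of indicators outside a neighborhood of $x$. Then the total variation distance from their sum to the Poisson distribution with the same mean is at most $2(\theta_1+\theta_2)$. Here $\theta_1$ sums $\E J_x\,\E J_y$ over ordered pairs of neighbors, including $x=y$, and $\theta_2$ sums $\E J_xJ_y$ over ordered pairs of distinct neighbors. Take two rectangles to be neighbors if their supports meet. Then $\theta_2=\E T$, and
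\[
\theta_1=O\Bigl(N^2q^{20}\sum_{\alpha,\alpha',\beta,\beta'\ge1}(\alpha+\alpha')(\beta+\beta')\rho^{2(\alpha+\alpha'+\beta+\beta')-4}\Bigr)=O(N^2q^{14}).
\]
This proves the last claim. \qed
\end{proof}

\subsubsection{Small switches.}
Among switches of bounded size, all but the rectangles are negligible. Note that $Nq^6\le\Delta$ by the inequality of arithmetic and geometric means.

\begin{lemma}\label{lem:small}
Fix $M$, and let $N$ be sufficiently large. Let $Z_M$ count the switches of size at most $M$ that do not come from rectangles. Then $\E[Z_M\mathbf1_G]=O(\Delta)$, with a constant depending only on $M$.
\end{lemma}

\begin{proof}
Let the changed cells occupy rows $i_1<\dots<i_h$ and columns $j_1<\dots<j_v$, so that $2\le h,v\le M$. The \emph{type} of the switch records $h$ and $v$, which crossings of these lines are changed, their values in $X$, and which of them are first or last among the changed cells of a segment. There are boundedly many types. By (P3), the type and the coordinates determine the segments and their guards.

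The segments are connected, so they contain at least $(H+W)/2$ cells of the board. At most $M$ of these are holes. Thus Lemma~\ref{lem:sum} applies once we have a lower bound $k$ on the number of prescribed holes on the board. On $G$ we have $H,W=O(N^{0.9})$, so the changed cells do not reach two opposite sides of the board. Three cases remain.
\begin{enumerate}
\item \emph{No changed cell lies in the first or last row or column.} Assume $h\ge v$. Each of the $h$ rows contains a changed hole and two guards. Row $i_1$ has at least two changed cells, and by (P3) each has a guard directly above it. Likewise there are two guards below row $i_h$. So we may take $k=3h+4$. If $h\ge3$, the contribution is $O(N^2q^{2h-v+6})=O(N^2q^9)$.

If $h=v=2$, the changed cells are four corners, and ten holes are prescribed. On each side, one filling reads $1\omega0$ and the other reads $0\omega1$, for some word $\omega$. If none of the four words contains a zero, the switch comes from a rectangle. Otherwise, a word containing a zero must begin with zero, or the first runs of $1\omega0$ and $0\omega1$ would have different lengths. This prescribes an eleventh hole in one of four places. The contribution is $O(N^2q^{11-2})$.

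\item \emph{Exactly one side is reached}, say the top. Counting by rows gives $3h+2$ prescribed holes, as only the guards above row $i_1$ are lost. Counting by columns gives $2v+4$: a changed hole and a lower guard in each column, two guards left of column $j_1$, and two right of column $j_v$. The average of these counts is at least $h+v+4$. Since $i_1=1$, the contribution is $O(Nq^6)$.

\item \emph{Two adjacent sides are reached}, say the top and the left. The two counts are now $2h+2$ and $2v+2$, so we may take $k=h+v+2$. Since $i_1=j_1=1$, the contribution is $O(q^4)$.
\end{enumerate}
All these contributions are $O(\Delta)$. \qed
\end{proof}

\subsubsection{Large switches.}
The number of types grows too quickly for this count to cover all sizes. We instead use an exploration argument, in the spirit of Peierls' contour method.

\begin{lemma}\label{lem:large}
There are absolute constants $c,C>0$ with the following property. For all sufficiently large $N$, every cell $z$ and every $m$, the number $Z_{z,m}$ of switches of size $m$ that change $z$ satisfies $\E[Z_{z,m}\mathbf1_G]\le(Cq^c)^m$.
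\end{lemma}

\begin{proof}
\emph{Step 1: codes.} Explore the segments of the switch breadth first, starting from the row segment through $z$. Each later segment is entered through a changed cell of its parent, called its \emph{entry}. The entry of the first segment is $z$. The \emph{code} records, for each segment in order:
\begin{itemize}
\item the sequences $(a_r)$ and $(b_r)$ of \eqref{eq:seg};
\item which hole of $X$ or $Y$, counted along the segment, is its entry;
\item which holes of $X$ or $Y$ are the entries of its children.
\end{itemize}
A segment takes $O(\sum a_r)$ bits, so there are $2^{O(m)}$ codes.

The code omits the run lengths, but a decoder can read them from $X$. Suppose the entry of a segment has been located, and that it lies in gap $r$ of $X$ or of $Y$. Gap $r$ of $Y$ starts $\sum_{i<r}(b_i-a_i)$ cells after gap $r$ of $X$, so the latter is located. The decoder reads outward from it in both directions. Each run ends at the next hole, and the gap lengths are known. This recovers both fillings on the segment, and hence the entries of its children.

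The decoder gives up if it contradicts the code or meets more than $m$ holes. Thus for given $X$ and $z$, a code yields at most one switch. When it yields one, the decoder reads exactly the board cells in the segments of that switch.

\emph{Step 2: paired holes are unlikely.} Fix a code and a graph $\Gamma$ on the board cells with maximum degree at most six. The \emph{holes of a switch} are the board holes in its segments. One of them is \emph{paired} if it is adjacent in $\Gamma$ to another. We claim that
\begin{equation}\label{eq:pair}
\Pr(\text{the code yields a switch with at least $k$ paired holes})\le2^{6m}q^{k/7}.
\end{equation}
Run the decoder. Whenever it reads a hole and continues, \emph{probe} every neighbor of that hole in $\Gamma$ that has not yet been read or probed. There are at most $6m$ probes, and each finds a hole with conditional probability $q$. If two holes of the switch are adjacent, the one that the decoder reads second has been probed. So each paired hole is a successful probe or a neighbor of one, and at least $k/7$ probes succeed. A union bound over the choice of successful probes gives \eqref{eq:pair}.

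Let $d$ be the total number of dominoes of the switch, and put $\varepsilon=1/400$. We treat $d\ge\varepsilon m$ and $d<\varepsilon m$ separately.

\emph{Step 3: many dominoes.} Suppose $d\ge\varepsilon m$. Let $d'$ count the dominoes lying entirely on the board, and let $f$ count the segments with both guards in the frame. By (P3), a domino that meets the left frame contains a changed hole in column 1. By (P2), that column has as many changed filled cells as changed holes. Each such filled cell lies in its own row segment, which starts in the frame and has $a_0=1$. By (P4), this segment either has a domino on the board or is counted by $f$. So at most $d'+f$ dominoes meet the left frame. Treating all four sides alike gives $d\le5(d'+f)$.

On $G$, a segment counted by $f$ has at least $N^{0.1}/2$ holes. Hence $f\le\varepsilon m/10$ for large $N$, and so $d'\ge\varepsilon m/10$. A cell lies in at most four dominoes. Therefore at least $\varepsilon m/20$ holes are paired when $\Gamma$ is the grid graph. By \eqref{eq:pair} and the bound on codes, these switches contribute at most $2^{O(m)}q^{\varepsilon m/140}$.

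\emph{Step 4: few dominoes.} Suppose $d<\varepsilon m$, and let $\Lambda$ be the sum of the lengths of the segments. There are at most $m$ guards, counted with multiplicity, and a cell is a non-guard cell of at most two segments. So if $\Lambda>3mq^{-2}$, the decoder reads at least $mq^{-2}$ distinct cells and finds at most $m$ holes. For a fixed code, \eqref{eq:few} bounds the probability of this by $2^me^{-m/(2q)}\le(4q)^m$. We may therefore assume $\Lambda\le3mq^{-2}$.

Call gap $r$ of a segment \emph{regular} if $a_r=b_r=1$. By (P3), the first and last gaps are irregular. By (P4), there are at most $d$ segments and at most $2d$ irregular gaps. The irregular gaps contain at most $3d$ holes of $X$ and at most $3d$ holes of $Y$, counted segment by segment.

\emph{Mark} every irregular gap, and every gap whose version in $X$ or $Y$ contains the entry of its segment or of a child. The code determines the marked gaps, and their number $j$ is at most $4d$. Write the segments of $X$ one after another in a single string. The \emph{skeleton} is the set of positions in this string at which marked gaps start. For a fixed code, the number of skeletons is at most
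\[
\frac{(3mq^{-2})^j}{j!}\le e^{3m}q^{-8\varepsilon m}.
\]
The cell $z$, the code and the skeleton together locate every segment and every irregular gap on the board, without reference to $X$. Fix them, discarding choices that arise from no switch.

Between two consecutive irregular gaps of a segment, $X$ and $Y$ show the same word, translated by a known amount. Let $\pi$ send each cell of such a stretch of $X$ in a row segment to the corresponding cell of the stretch of $Y$. Define $\sigma$ in the same way for column segments. These are fixed injective partial maps. Let $\Gamma$ join each cell $u$ to
\[
\pi(u),\qquad\sigma(u),\qquad\sigma^{-1}(\pi(u)),
\]
whenever these are defined and different from $u$. Its maximum degree is at most six. The definition is symmetric in rows and columns, since $\pi^{-1}\sigma$ is the inverse of $\sigma^{-1}\pi$.

Let $u$ be a hole in a regular gap of a row segment. Then $u'=\pi(u)$ is a hole of $Y$, and $u'\ne u$ because $u$ is not an anchor. If $u'$ is also a hole of $X$, then $u$ is paired. Otherwise $u'$ is changed, and so it lies in a column segment. Unless it lies in an irregular gap of $Y$ there, $\sigma^{-1}(u')$ is a hole of $X$ in that segment. This hole is in a different column from $u$, so again $u$ is paired. The same holds with rows and columns exchanged.

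Of the $m$ incidences between holes and segments, at most $3d$ are in irregular gaps. By injectivity, at most $3d$ others meet the exception just described. A hole lies in regular gaps of at most two segments. So at least $(m-6d)/2\ge m/3$ holes are paired. Summing \eqref{eq:pair} over codes and skeletons bounds the contribution by
\[
2^{O(m)}q^{(1/21-8\varepsilon)m}\le2^{O(m)}q^{m/40}.
\]
Adding the contributions proves the lemma with $c=\varepsilon/140$. \qed
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:main}.}
(a) We may assume that $N$ is large and $Cq^c\le1/2$. Otherwise $\Delta$ is at least a constant times $N^2$, and the claims are trivial. Let $Z$ be the sum, over all switches that do not come from rectangles, of their numbers of changed cells. Put $M=\lceil9/c\rceil$. Lemmas~\ref{lem:small} and~\ref{lem:large} give
\[
\E[Z\mathbf1_G]\le M\,\E[Z_M\mathbf1_G]+N^2\sum_{m>M}(Cq^c)^m=O(\Delta).
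\]
At least $R-T$ occurring rectangles have supports disjoint from those of all other occurring rectangles. These can be flipped independently, and each changes two filled cells. Hence
\[
R-T\le\log_2S\le R+Z,\qquad 2(R-T)\le U\le2R+Z .
\]
Lemma~\ref{lem:rect} gives $\E T=O(\Delta)$ and $\mu=\frac12N^2q^8+O(\Delta)$. When $G$ fails, we bound $U$ and $\log_2S$ by $N^2$ and use \eqref{eq:G}. This proves both formulas for the expectations.

Furthermore, $\log_2S=R$ whenever $G$ holds and $T=Z=0$, which happens with probability $1-O(\Delta)$. The Poisson approximation now follows from Lemma~\ref{lem:rect}, since the total variation distance between two Poisson distributions is at most the difference of their means.

(b) Suppose first that $\lambda=\infty$. As $\rho$ is bounded away from zero, Lemma~\ref{lem:rect} gives $\mu=\Theta(N^2q^8)\to\infty$. Rectangles with disjoint supports occur independently, so $\operatorname{Var}R\le\mu+\E T=O(\mu)$. By Chebyshev's inequality, $\Pr(S=1)\le\Pr(R=0)\to0$.

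If $\lambda<\infty$, then $\Delta\to0$, and part (a) handles all $N$ with $q\ge N^{-5/6}$. It remains to show that $\Pr(S>1)\to0$ when $q<N^{-5/6}$. If $S>1$, then by (P1), (P2) and (P4) there is a hole $u$ whose row and column each contain two adjacent holes, frame included. Given that $u$ is a hole, the conditions on its row and its column are independent. Each has probability at most $\eta=4q+Nq^2=O(N^{-2/3})$, unless $u$ is the first or last board cell of that line. So the expected number of such holes is at most
\[
N^2q\eta^2+4Nq\eta+4q=O(N^{-1/6}).
\]
This tends to zero, as required. \qed

\section{Conclusion}

We have found two limits on what high density can do for inference. In the worst case, density guarantees an inferable cell only when $O(N^{3/2})$ holes remain. In the random model, the rise to ``almost one'' seen by Foote and Krizanc is followed by a second transition at $1-\rho=N^{-1/4}$, where the last rectangles vanish and the solution becomes unique. Our estimates for the number of non-inferable cells are informative only for small $q$, and they do not locate the transition observed near $\rho=0.4$. We also leave open the best constant in Theorem~\ref{th:worst}.

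\end{document}
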